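# A NECESSARY AND SUFFICIENT CONDITION FOR UNIFORM ROOT-n CONVERGENCE OF CONSTRAINED PARTIAL LINEAR REGRESSION SPLINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The partial linear model is fit by least squares with monotone quadratic or convex cubic splines. The existing root-$n$ theorem for this fit requires strict constraints, and three or four derivatives for the regression $h$ of the linear covariates on the nonlinear one. We remove the first requirement and replace the second by an exact condition. Suppose the design density is bounded away from zero and infinity, the errors have four moments, and the linear covariates have nonsingular residual covariance. The knots are quasi-uniform, and their number may range from the rate-optimal order to $o(n/\log n)$. Then the linear term converges at rate root-$n$, uniformly over a Hölder ball of functions with the given shape, if and only if a local polynomial variation of $h$ is finite. Bounded variation or Hölder smoothness $1/2$ suffices, and no smaller Hölder exponent does. The estimator is asymptotically normal if this variation vanishes at small scales and the regression function has no constant piece (monotone case) or linear piece (convex case).

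*Key words and phrases:* Cone projection, convergence rates, convex, monotone, under-smoothing.

## 1. Introduction

Let $(Y_l,T_l,\boldsymbol X_l)$, $l=1,\dots,n$, be independent observations from

$$Y=f(T)+\boldsymbol X^\top\boldsymbol\beta+\varepsilon, \tag{1.1}$$

with $T\in[0,1]$ and $\boldsymbol\beta\in\mathbb R^p$. The function $f$ is known to be monotone, convex, or both, and is fit by a spline of the same shape. Write $\boldsymbol h(t)=E(\boldsymbol X\mid T=t)$, with coordinates $h_1,\dots,h_p$. We ask when the least-squares estimator $\hat{\boldsymbol\beta}$ converges at rate root-$n$.

Without constraints, Rice (1986) found that partial smoothing splines can require under-smoothing, while Chen (1988) obtained optimal rates for both components with piecewise polynomials. For series estimators, the bias is controlled by the product of the approximation errors for $f$ and $\boldsymbol h$ (Donald and Newey (1994)). Huang (2002) and Cheng (2009) treated unsmoothed isotonic fits with strictly monotone components, and Lu (2010) studied monotone B-splines.

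The closest work is Meyer (2018), whose estimator we study. For splines of order $q$ with about $n^{1/(2q+1)}$ knots, Theorems 2 and 4 there give the optimal rate for $\hat f$ and a root-$n$ expansion for $\hat{\boldsymbol\beta}$. They assume that $f'$ or $f''$ is bounded away from zero, and the latter assumes $\boldsymbol h\in C^q$. Meyer, Kim and Wang (2018) removed strictness from the rate for $\hat f$. For $\hat{\boldsymbol\beta}$ a further difficulty arises, because binding constraints create a bias that is not an approximation error. For unsmoothed estimators, related root-$n$ results are due to Dümbgen, Rufibach and Wellner (2007), Jankowski (2014), and Chen and Wellner (2016). Söhl (2015) handled linear functionals of the Grenander estimator with Hölder exponent above $1/2$, under strict curvature.

Let $k=1$ for the monotone shape and $k=2$ for the convex shapes. For $\phi\in L_2[0,1]$, define

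$$e(\phi,I)=\min_{\deg Q<k}\Big\{\int_I(\phi-Q)^2\Big\}^{1/2},\qquad V(\phi,d)=\sup\sum_I e(\phi,I),$$

where $Q$ is a polynomial and the supremum is over finite families of non-overlapping intervals of length at most $d$. The quantity $V(\phi)=V(\phi,1)$ is one of the variations studied by Brudnyi (2015).

Our main result, Theorem 2, states that under (A1)–(A5) below, $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ is bounded in probability uniformly in $f$ exactly when every $V(h_j)$ is finite. The constraints may bind anywhere. The condition is the same for all admissible designs, error laws and numbers of knots.

Section 2 reduces the problem to a single score. Section 3 gives a local bound for the cone projection and the main theorem, and Section 4 treats asymptotic normality. The longer proofs are in the Appendix.

## 2. Spline Estimation

We consider increasing, convex, and increasing convex $f$. The decreasing and concave variants follow by reflection. The splines have order $q=k+2$ and knots $0=\xi_0<\dots<\xi_K=1$. Let $M_j$ be the piecewise linear hat function at $\xi_j$, scaled to have integral one, and set

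$$Z_j(t)=\int_0^1(t-s)_+^{k-1}M_j(s)\,ds,$$

where $(t-s)_+^0=1\{t>s\}$. These are the I-splines and C-splines used by Meyer (2018). The cone $\mathcal C$ consists of the functions $Q+\sum_j\alpha_jZ_j$ with $\deg Q<k$ and all $\alpha_j\ge0$. For the increasing convex shape, $Q$ is constant and there is one more index $j=*$, with $Z_*(t)=t$, $\xi_*=0$, and $M_*$ the unit mass at zero.

Functions are identified with their vectors of values at the $T_l$. We write $\langle\phi,\psi\rangle=n^{-1}\sum_l\phi_l\psi_l$, with norm $\|\cdot\|$. Let $\boldsymbol W$ have rows $\boldsymbol X_l^\top$, and put $\langle\boldsymbol X,\phi\rangle=\boldsymbol W^\top\phi/n$. The estimator $(\hat f,\hat{\boldsymbol\beta})$ minimizes the residual sum of squares over $\mathcal C\times\mathbb R^p$.

Let $\Pi$ and $P$ be the projections onto $\mathcal C$ and its linear span, and let $\mathcal R=I-\Pi$. The fit with $\boldsymbol\beta$ known, and its scaled residual, are

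$$\tilde f=\Pi(f+\varepsilon),\qquad r=\sqrt n(f+\varepsilon-\tilde f).$$

For $1\le a\le k$, put $R_a(t)=-\langle r,(\cdot-t)_+^{a-1}\rangle$. Let $\mathcal B=\{1\}$ for the increasing convex shape, and $\mathcal B=\{0,1\}$ otherwise. If $\tilde\alpha_j$ are the coefficients of $\sqrt n\tilde f$, the Karush–Kuhn–Tucker conditions give

$$\lambda_j:=\int R_kM_j\ge0,\qquad\lambda_j\tilde\alpha_j=0,\qquad R_1(0)=0,\qquad R_a=0\text{ on }\mathcal B. \tag{2.1}$$

**Lemma 1.** *The vector $\hat{\boldsymbol\theta}=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ is a zero of $\Psi(\boldsymbol\theta)=\langle\boldsymbol X,\mathcal R(\sqrt n(f+\varepsilon)-\boldsymbol W\boldsymbol\theta)\rangle$, and*

$$\|(I-P)\boldsymbol W\hat{\boldsymbol\theta}\|^2\le\hat{\boldsymbol\theta}^\top\langle\boldsymbol X,r\rangle,\qquad|\langle\boldsymbol X,r\rangle|\le\operatorname{tr}(\boldsymbol W^\top\boldsymbol W/n)\,|\hat{\boldsymbol\theta}|.$$

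*Proof:* The first claim is the normal equation for $\boldsymbol\beta$. Hence $\langle\boldsymbol X,r\rangle=\langle\boldsymbol X,D\rangle$, where $D=r-\mathcal R(\sqrt n(f+\varepsilon)-\boldsymbol W\hat{\boldsymbol\theta})$. Since $\mathcal R$ is the projection onto the polar cone, $\|D\|^2\le\langle D,\boldsymbol W\hat{\boldsymbol\theta}\rangle$. Also $(I-P)D=(I-P)\boldsymbol W\hat{\boldsymbol\theta}$. Both inequalities follow. ∎

## 3. Rates of Convergence

Fix $\gamma\in(k,q]$, $L>0$ and $\kappa\ge1$. The setting of Meyer (2018) has $\gamma=q$.

**(A1)** The density $g$ of $T$ is bounded away from zero and infinity.

**(A2)** The function $f$ belongs to the class $\mathcal F$ of functions with the given shape such that $|f^{(m)}(s)-f^{(m)}(t)|\le L|s-t|^{\gamma-m}$, where $m$ is the largest integer below $\gamma$.

**(A3)** The knot spacings lie between $1/(\kappa K)$ and $\delta:=\kappa/K$. Further, $K\ge n^{1/(2\gamma+1)}/\kappa$ and $K\log K=o(n)$.

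**(A4)** The error is independent of $(\boldsymbol X,T)$, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**(A5)** $E|\boldsymbol X|^2<\infty$, and $\boldsymbol\eta=\boldsymbol X-\boldsymbol h(T)$ has a positive definite covariance matrix $\Sigma$.

Positive constants $c,C$ do not depend on $n$ or on $f\in\mathcal F$. We write $E_T$ for expectation given $T_1,\dots,T_n$.

Cut each knot interval into eight equal pieces. Let $D_n$ be the event that no $T_l$ is a knot and each piece holds between half and twice its expected number of points. Chernoff's bound gives $\Pr(D_n)\to1$. On $D_n$, Lagrange interpolation at points from four alternate pieces shows that, for each knot interval $\Delta$ and cubic $Q$,

$$\|Q1_\Delta\|^2\asymp\int_\Delta Q^2\asymp K^{-1}\sup_\Delta Q^2. \tag{3.1}$$

Our bounds use the scale at which the curvature of $f$ reaches the noise level, a device familiar from Cator (2011) and Cai, Low and Xia (2013). Let $\nu$ be the measure $\sqrt nf^{(k)}(t)\,dt$ on $[0,1]$. For the increasing convex shape, add an atom $\sqrt nf'(0)$ at zero. Define

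$$\rho(t)=\max\{0\le d\le\operatorname{dist}(t,\mathcal B):d^{k-1/2}\nu((t-d,t+d))\le1\},\qquad\ell(t)=\rho(t)+\delta.$$

If $d\ge|t-t'|$ is admissible at $t$, then $d-|t-t'|$ is admissible at $t'$. Thus $\rho$ is 1-Lipschitz.

Set $b_0=0$, and let $b_{i+1}$ be the first knot exceeding $b_i+\rho(b_i)/8$, until $b_N=1$. The *blocks* are $I_i=(b_i,b_{i+1}]$, with zero added to $I_0$. By the Lipschitz property, their lengths satisfy $\ell_i\asymp\ell(t)$ for $t\in\bar I_i$.

The next lemma is a local form of the shape-preserving approximation theorems of DeVore (1977) and Beatson (1981). As in that literature, small and large values of $f^{(k)}$ are treated separately.

**Lemma 2.** *Under (A2) and (A3), there is an $f_0\in\mathcal C$ with $\sqrt n|f-f_0|\le C\ell^{-1/2}$. The coefficients $\alpha_j$ of $\sqrt nf_0$, viewed as masses at the $\xi_j$, are obtained from $\nu$ by discarding some mass within $\delta$ of $\mathcal B$ and moving the rest by at most $2\delta$.*

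*Proof:* Let $\vartheta=L\delta^{\gamma-k}$. Let $\varphi_1$ be the linear spline with values $(f^{(k)}(\xi_j)-\vartheta)_+$, and put $\varphi_2=f^{(k)}-\varphi_1$. We claim that $0\le\varphi_2\le2\vartheta$.

For $\gamma\le k+1$, this holds because $f^{(k)}$ varies by at most $\vartheta$ on a knot interval. For $\gamma>k+1$, at relative position $s$ in a knot interval, $f^{(k)}$ is within $\vartheta\min(s,1-s)$ of its linear interpolant. The spline $\varphi_1$ lies at most $\vartheta$ below that interpolant. Unless it vanishes on the whole interval, it lies at least $\vartheta\min(s,1-s)$ below. This proves the claim.

We now have $f=f_1+\int(\cdot-x)_+^{k-1}\varphi_2(x)\,dx$, where $f_1\in\mathcal C$ and $f_1^{(k)}=\varphi_1$. Define $f_0$ by replacing $(\cdot-x)_+^{k-1}$ with the following $Q_x\in\mathcal C$.

For $k=1$, take the $Z_j$ whose knot is nearest to $x$. For $k=2$, let $\bar\xi_0<\dots<\bar\xi_K$ be the means of the $M_j$, and take $Q_x=sZ_j+(1-s)Z_{j+1}$ when $x=s\bar\xi_j+(1-s)\bar\xi_{j+1}$ with $s\in[0,1]$. Take $Q_x(t)=t-x$ for $x<\bar\xi_0$, and $Q_x=0$ for $x>\bar\xi_K$.

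The statement about masses follows. Also $|Q_x(t)-(t-x)_+^{k-1}|\le C\delta^{k-1}1\{|t-x|\le3\delta\}$, so

$$\sqrt n|f-f_0|(t)\le C\delta^{k-1}\sqrt n\int_{|x-t|\le3\delta}\varphi_2.$$

This is at most $C\sqrt n\delta^\gamma\le C\delta^{-1/2}$. If $\rho(t)>3\delta$, it is also at most $C\delta^{k-1}\rho(t)^{1/2-k}\le C\rho(t)^{-1/2}$. ∎

The following bound, proved in the Appendix, is used in both directions of the main theorem. The absence of logarithmic factors is what makes an exact condition possible.

**Theorem 1.** *Assume (A1)–(A3). Suppose that, given the design, the errors are independent with mean zero and uniformly bounded fourth moments. On $D_n$, for every block and $1\le a\le k$,*

$$E_T\sup_{\bar I_i}n(\tilde f-f)^2\le C\ell_i^{-1},\qquad E_T\sup_{\bar I_i}|R_a|\le C\ell_i^{a-1/2}.$$

**Corollary 1.** *Under (A1)–(A5), the following hold uniformly over $\mathcal F$. With probability tending to one, $c|\langle\boldsymbol X,r\rangle|\le|\hat{\boldsymbol\theta}|\le C|\langle\boldsymbol X,r\rangle|$. Moreover,*

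$$\langle\boldsymbol X,r\rangle=n^{-1/2}\sum_l\boldsymbol\eta_l\varepsilon_l+\langle\boldsymbol h,r\rangle+o_p(1), \tag{3.2}$$

*and $\|\hat f-f\|^2=O_p(K/n)$.*

*Proof:* By (3.1), the diagonal entries of $P$ are at most $CK/n$ on $D_n$. Hence $\|P\eta_j\|=o_p(1)$ for each coordinate. The spline spaces become dense in $L_2$, so $\|(I-P)h_j\|=o_p(1)$. Thus $\boldsymbol W^\top(I-P)\boldsymbol W/n\to\Sigma$ in probability, and Lemma 1 gives the first claim.

Given the design and the errors, the $\boldsymbol\eta_l$ are independent and centered. By Theorem 1, $\sqrt n\langle\boldsymbol\eta,\tilde f-f\rangle1_{D_n}$ has second moment at most $CK/n$. This proves (3.2).

Finally, Theorem 1 gives $n\|\tilde f-f\|^2=O_p(K)$. Hence $\langle\boldsymbol h,r\rangle$ and $\hat{\boldsymbol\theta}$ are $O_p(\sqrt K)$, and $\sqrt n\|\hat f-\tilde f\|\le\|\boldsymbol W\hat{\boldsymbol\theta}\|$ gives the last claim. ∎

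**Lemma 3.** *Under (A1)–(A4), for $\phi\in L_2[0,1]$ and with $I_{-1}=I_N=\emptyset$,*

$$E\big(|\langle\phi,r\rangle|1_{D_n}\big)\le C\sum_{i=0}^Ne(\phi,I_{i-1}\cup I_i)+C\|\phi\|_{L_2(I_0)}.$$

*Proof:* Let $e_i$ be the $i$th summand, attained by the polynomial $Q_i$. On $I_i$, put $\phi_*=Q_i+\chi_i(Q_{i+1}-Q_i)$. Here $\chi_i$ is a fixed smooth step from zero to one, constant near its ends, rescaled to $I_i$. Then $\phi_*$ is smooth, and

$$\|\phi-\phi_*\|_{L_2(I_i)}\le e_i+e_{i+1},\qquad\int_{I_i}|\phi_*^{(k)}|\le C\ell_i^{1/2-k}(e_i+e_{i+1}).$$

By Taylor's formula, $-\langle\phi_*,r\rangle$ equals $\int R_k\phi_*^{(k)}$, plus $Q_0'R_2(0)$ when $k=2$. Since $|Q_0'|\le C\ell_0^{-3/2}\|\phi\|_{L_2(I_0)}$, Theorem 1 bounds these terms as required.

The term $\sqrt n\langle\phi-\phi_*,\varepsilon\rangle$ is centered, with standard deviation at most $C\sum e_i$. For $\sqrt n\langle\phi-\phi_*,\tilde f-f\rangle$, condition on the design and apply Theorem 1. Because the blocks are not random, the resulting bound is $C\sum_i\ell_i^{-1/2}\int_{I_i}|\phi-\phi_*|\le C\sum e_i$. ∎

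**Theorem 2.** *Assume (A1)–(A5).*

*(a) If $V(h_j)<\infty$ for all $j$, then*

$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Pr\big(\sqrt n|\hat{\boldsymbol\beta}-\boldsymbol\beta|>B\big)=0.$$

*For $K\asymp n^{1/(2\gamma+1)}$, this holds together with $\|\hat f-f\|^2=O_p(n^{-2\gamma/(2\gamma+1)})$.*

*(b) If $V(h_j)=\infty$ for some $j$, there is a $c>0$ such that, for every $B$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\Pr\big(\sqrt n|\hat{\boldsymbol\beta}-\boldsymbol\beta|>B\big)\ge c.$$

*Proof:* Separating even and odd $i$ bounds the sum in Lemma 3 by $2V(\phi)$. Hence $\langle\boldsymbol h,r\rangle=O_p(1)$ uniformly over $\mathcal F$, and Corollary 1 gives (a). Part (b) is proved in the Appendix. ∎

If $\phi$ is Hölder of order $s\in[1/2,1]$, then $e(\phi,I)\le C|I|^{s+1/2}$, so $V(\phi,d)\le Cd^{s-1/2}$. If $\phi$ has finite total variation $\mathrm{TV}(\phi)$, then

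$$V(\phi,d)\le d^{1/2}\,\mathrm{TV}(\phi). \tag{3.3}$$

Thus $\boldsymbol h$ may have jumps or be nowhere differentiable.

No Hölder exponent below $1/2$ is sufficient. A Brownian path $\phi$ has all such exponents, and the law of $e(\phi,[t,t+d])/d$ is free of $(t,d)$ and has unbounded support. By Blumenthal's zero-one law and Fubini's theorem, almost surely this ratio has infinite upper limit as $d\downarrow0$ for almost every $t$. Vitali's covering theorem then gives $V(\phi)=\infty$.

## 4. Inference for the Linear Term

The expansion in Theorem 4 of Meyer (2018) involves the random face of the cone on which the projection lands. Under weaker conditions on $f$ and $\boldsymbol h$, it can be replaced by a sum of independent terms.

**Theorem 3.** *Assume (A1)–(A5). Let $f$ be fixed, with $f^{(k)}$ not identically zero on any interval, and suppose $V(h_j,d)\to0$ as $d\to0$ for all $j$. Then*

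$$\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\Sigma^{-1}n^{-1/2}\sum_l\boldsymbol\eta_l\varepsilon_l+o_p(1)\ \xrightarrow{d}\ N(\boldsymbol 0,\sigma^2\Sigma^{-1}).$$

*Proof:* The set $O=\{t\in(0,1):f^{(k)}(t)>0\}$ is open and dense. Consider the functions $\phi=\int(\cdot-x)_+^{k-1}\varphi(x)\,dx$ with $\varphi\in C_c^\infty(O)$. If $\psi$ is orthogonal to all of them, then $\int\psi(t)(t-x)_+^{k-1}dt$ vanishes on $O$, hence everywhere, and $\psi=0$. So they are dense in $L_2$.

Fix $\boldsymbol\theta$ and $\epsilon>0$, and take such a $\phi$ within $\epsilon$ of $\boldsymbol h^\top\boldsymbol\theta$ in $L_2$. For large $n$, the function $f-\phi/\sqrt n$ satisfies (A2) with constant $2L$. The length of its longest block tends to zero. By Lemma 3 and (3.2), its residual $r'=\mathcal R(\sqrt n(f+\varepsilon)-\phi)$ satisfies

$$\langle\boldsymbol X,r'\rangle=n^{-1/2}\sum_l\boldsymbol\eta_l\varepsilon_l+o_p(1).$$

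The map $\mathcal R$ is 1-Lipschitz and commutes with translations orthogonal to the spline space. Therefore

$$\|\mathcal R(\sqrt n(f+\varepsilon)-\boldsymbol W\boldsymbol\theta)-r'+(I-P)\boldsymbol\eta^\top\boldsymbol\theta\|\le\|\phi-\boldsymbol h^\top\boldsymbol\theta\|+\|P\boldsymbol\eta^\top\boldsymbol\theta\|\le C\epsilon+o_p(1).$$

As $\epsilon$ is arbitrary, $\Psi(\boldsymbol\theta)=n^{-1/2}\sum_l\boldsymbol\eta_l\varepsilon_l-\Sigma\boldsymbol\theta+o_p(1)$. This holds uniformly on compact sets, because $\Psi$ has Lipschitz constant $O_p(1)$.

At most $1/d$ non-overlapping intervals are longer than $d$, so $V(h_j)<\infty$. Theorem 2 gives $\hat{\boldsymbol\theta}=O_p(1)$, and $\Psi(\hat{\boldsymbol\theta})=0$ completes the proof. ∎

The condition on $\boldsymbol h$ covers bounded variation and all Hölder exponents above $1/2$. By Corollary 1 and its proof, $\boldsymbol W^\top(I-P)\boldsymbol W/n$ and the mean squared residual are consistent for $\Sigma$ and $\sigma^2$. The resulting Wald tests are asymptotically valid under the conditions of Theorem 3.

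## 5. Discussion

Meyer (2018) suggested under-smoothing as a substitute for strict constraints. Within the range (A3), Theorem 2 shows that the number of knots has no bearing on uniform root-$n$ convergence. Unconstrained splines behave differently. With $K\ge n^{1/(2\gamma)}$, their bias is $O_p(K^{-\gamma})=O_p(n^{-1/2})$ for every $\boldsymbol h\in L_2$. For such $K$, the failure in Theorem 2(b) is caused by imposing a constraint that is true.

The unfavorable functions in Theorem 2(b) are infinitely differentiable but depend on $n$, so the theorem does not assert failure at a fixed $f$. When $f^{(k)}$ vanishes on an interval, we establish the rate but make no claim of normality.

## Appendix

### A. Proofs

*Proof of Theorem 1:* The argument is a local energy estimate. The polynomial weights in Step 4 adapt a device used for the Navier–Stokes equations in a strip; see Zelik (2007).

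Take $f_0$ from Lemma 2. Put $u=\sqrt n(\tilde f-f_0)$, with coefficients $v_j=\tilde\alpha_j-\alpha_j$, and put $\omega=\sqrt n(\varepsilon+f-f_0)$. Then $r=\omega-u$. Define

$$x_i=\|u1_{I_i}\|,\qquad y_i=\sum_{\xi_j\in I_i}\alpha_j\lambda_j,$$

$$z_i=\max_{1\le a\le k}\ell_i^{1/2-a}\sup_{\bar I_i}|R_a|,\qquad\zeta_i=\ell_i^{-1/2}\sup_{J\subset I_i}|\langle\omega,1_J\rangle|,$$

where $J$ ranges over intervals. Given the design, the $\zeta_i$ are independent. Block $i$ holds at most $Cn\ell_i$ points, so Lemma 2 and Doob's inequality give $E_T\zeta_i^4\le C$. For a large constant $N_0$, write $\bar x_i=1+\sum_{|m-i|\le N_0}x_m$.

*Step 1: regularity on a block.* We claim that

$$\sum_{\xi_j\in\bar I_i}|v_j|\le C\ell_i^{1/2-k}\bar x_i. \tag{A.1}$$

Let $d=\rho(b_i)$. If $d<12\delta$, the block has boundedly many knots, and (A.1) follows from (3.1) and Markov's inequality for polynomials.

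Otherwise, take a smooth $0\le\chi_0\le1$ that equals one within $d/3$ of $b_i$, vanishes beyond distance $d/2$, and has $|\chi_0^{(k)}|\le Cd^{-k}$. Put $\chi(t)=\chi_0(t)+\chi_0(-t)$. Then $\chi'(0)=0$ and $\chi$ vanishes near $\mathcal B$. Integration by parts gives

$$\sum_jv_j\int\chi M_j=(-1)^k\int_0^1\chi^{(k)}u.$$

On the support of $\chi$ in $[0,1]$ we have $\rho\ge d/2$, so this support meets boundedly many blocks. The right side is therefore at most $Cd^{1/2-k}\bar x_i$. By Lemma 2 and the definition of $\rho$, $\sum\alpha_j\int\chi M_j\le2d^{1/2-k}$. Now (A.1) follows, since $|v_j|\le v_j+2\alpha_j$ for all $j$ and $\int\chi M_j\ge1$ for $\xi_j\in\bar I_i$.

The left side of (A.1) bounds $\int_{I_i}|u^{(k)}|$. Comparing $u$ with its Taylor polynomial of degree $k-1$ gives

$$\sup_{\bar I_i}|u^{(a-1)}|\le C\ell_i^{1/2-a}\bar x_i\quad(1\le a\le k),\qquad\int_{I_i}|u'|\le C\ell_i^{-1/2}\bar x_i. \tag{A.2}$$

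*Step 2: an energy identity.* For $0<i<N$, with $b_i=\xi_j$, set

$$F_i=\sum_{a=1}^ku^{(a-1)}(b_i)R_a(b_i)+v_j\int_{b_i}^1R_kM_j,$$

and let $F_0=F_N=0$. Step 1 gives $|F_i|\le C\bar x_iz_i$. For $i\ge1$, integrate $\langle r,u1_{[0,b_i]}\rangle=\int_{[0,b_i]}u\,dR_1$ by parts $k$ times, using $R_2'=-R_1$. The result is

$$\langle r,u1_{[0,b_i]}\rangle=F_i-\sum_{\xi_j\le b_i}v_j\lambda_j.$$

For the increasing convex shape, the boundary term $u'(0)R_2(0)$ is the summand $j=*$. By (2.1), $v_j\lambda_j=-\alpha_j\lambda_j$. Hence

$$x_i^2+y_i=\langle\omega,u1_{I_i}\rangle+F_i-F_{i+1}\le C\zeta_i\bar x_i+F_i-F_{i+1}, \tag{A.3}$$

where the inequality uses summation by parts and (A.2).

*Step 3: control of the $z_i$.* We show that, for a constant $N_1$,

$$z_i\le\tfrac12\max_{|m-i|\le N_1}z_m+CS_i,\qquad S_i=\sum_{|m-i|\le N_1}(x_m+\zeta_m+y_m). \tag{A.4}$$

The oscillation of $R_1$ on $\bar I_m$ is at most $C\ell_m^{1/2}(x_m+\zeta_m)$. Now let $d=\ell(b_i)$ and $\Omega=[b_i-8d,b_i+8d]\cap[0,1]$. Blocks meeting $\Omega$ have length at most $C\ell_i$.

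Suppose first that some block meeting $\Omega$ has $\ell_m\le\epsilon\ell_i$. Choose one with $|m-i|$ minimal, so that $|m-i|\le C/\epsilon=:N_1$. On the blocks from $m$ to $i$, we have $|R_1|\le\ell_m^{1/2}z_m+C\ell_i^{1/2}S_i$. Integrating once if $k=2$ gives $z_i\le C\epsilon^{1/2}z_m+CS_i$, with $C$ free of $\epsilon$. Fixing a small $\epsilon$ gives (A.4).

Otherwise at most $N_1$ blocks meet $\Omega$, and the oscillation of $R_1$ on $\Omega$ is at most $Cd^{1/2}S_i$. If $\Omega$ meets $\mathcal B$, then (2.1) gives $z_i\le CS_i$.

If it does not, then $d>\rho(b_i)$ forces $\nu((b_i-d,b_i+d))>d^{1/2-k}$. By Lemma 2, the knots within $3d$ of $b_i$ carry at least this much of the mass $\alpha$. One of them therefore has

$$0\le\lambda_j\le d^{k-1/2}S_i.$$

For $k=1$, $\lambda_j$ is an average of $R_1$ over part of $\Omega$, so $z_i\le CS_i$.

For $k=2$, $\lambda_j=R_2(t_0)$ for some $t_0$ within $4d$ of $b_i$. It is then enough to show $\sup_\Omega|R_1|\le Cd^{1/2}S_i$. This is immediate if $0\in\Omega$, since $R_1(0)=0$. If $0\notin\Omega$, each of $[b_i-8d,b_i-5d]$ and $[b_i+5d,b_i+8d]$ contains the support of a hat function. By (2.1), each contains a point where $R_2\ge0$. Thus $R_1=-R_2'$ has average at most $\lambda_j/d$ on one subinterval of $\Omega$, and at least $-\lambda_j/d$ on another. The oscillation bound completes the proof of (A.4).

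Iterating (A.4) yields

$$z_i\le C\sum_m2^{-|m-i|/N_1}(x_m+\zeta_m+y_m). \tag{A.5}$$

*Step 4: weighted summation.* Fix $i_0$. For $0\le\tau\le1$, put $w_i=(1+\tau|i-i_0|)^{-2}$. Then

$$|w_i-w_{i-1}|\le C\tau w_i^{3/2},\qquad w_i\le(1+|i-m|)^2w_m.$$

Let $\mathcal N=\sum w_i(1+\zeta_i^2)$ and $\mathcal E=\mathcal N+\sum w_i(x_i^2+y_i)$. We have $\sum w_i\bar x_i^2\le C\mathcal E$, and (A.5) gives $\sum w_iz_i\le C\mathcal E$. Multiply (A.3) by $w_i$ and sum by parts to get

$$\mathcal E\le\mathcal N+C(\mathcal N\mathcal E)^{1/2}+C\tau\max_i(w_i^{1/2}\bar x_i)\sum_iw_iz_i.$$

Hence $\mathcal E\le C\mathcal N+C\tau\mathcal E^{3/2}$. Define

$$\Gamma=\sup_{m\ge0}\frac1{m+1}\sum_{|i-i_0|\le m}(1+\zeta_i^2)\ge1.$$

Summation by parts gives $\tau\mathcal N\le2\Gamma$. So the continuous function $\Phi(\tau)=\tau^2\mathcal E$ satisfies $\Phi(0)=0$ and, for some $C_1\ge1$,

$$\Phi\le C_1\tau\Gamma+C_1\Phi^{3/2}.$$

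For $\tau\le\tau_*=(16C_1^3\Gamma)^{-1}$, this inequality rules out the value $\Phi=(2C_1)^{-2}$. By continuity $\Phi(\tau_*)\le1$, and so $x_{i_0}^2+y_{i_0}\le\tau_*^{-2}=C\Gamma^2$.

Finally, $\Gamma\le2\sup_{s\ge0}2^{-s}\sum_{|i-i_0|<2^s}(1+\zeta_i^2)$, with $s$ an integer. These averages have bounded means and variances at most $C2^{-s}$. Summing the variances gives $E_T\Gamma^2\le C$. Thus $E_T(x_i^2+y_i)\le C$ for every $i$. The theorem follows from (A.2), (A.5) and Lemma 2. ∎

The proof of Theorem 2(b) uses two deterministic lemmas. Let $h$ be a coordinate of $\boldsymbol h$ with $V(h)=\infty$. Write $\|\cdot\|_J$ for the norm of $L_2(J,g)$, and $\pi_J$ for the projection of $h$ in that space onto polynomials of degree less than $k$. For intervals $J$ and $I$, and $t\in J$, define

$$H_J(t)=-\int_J(h-\pi_J)(s)(s-t)_+^{k-1}g(s)\,ds,\qquad a(J)=|J|^{1/2-k}\sup_J|H_J|,$$

$$A(I)=\sup_{J'\subset J\subset I}\|\pi_{J'}-\pi_J\|_{J'}\le\|h\|_I.$$

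For $J'\subset J\subset I$, the increment of $H_J^{(k-1)}$ over $J'$ is $\pm\int_{J'}(\pi_{J'}-\pi_J)g$. Both $H_J$ and $H_J^{(k-1)}$ vanish at the ends of $J$. Consequently

$$\begin{aligned}|H_J^{(k-1)}(s)-H_J^{(k-1)}(t)|&\le CA(I)|s-t|^{1/2},\\|H_J(s)-H_J(t)|&\le CA(I)|J|^{k-1}|s-t|^{1/2}.\end{aligned} \tag{A.6}$$

**Lemma 4.** *There are finite families of disjoint closed intervals $U_i\subset(0,1)$, whose endpoints are Lebesgue points of $h^2$, such that $0<A(U_i)\le Ca(U_i)$ and $\sum_ia(U_i)$ is arbitrarily large.*

*Proof:* We first show that

$$A(I)\le C\sup_{J\subset I}a(J). \tag{A.7}$$

Let $a'=\sup_{J\subset I}|J|^{-1/2}\sup_J|H_J^{(k-1)}|$. Suppose $J'\subset J$ and $|J|\le2|J'|$. Integrating $(h-\pi_J)g$ by parts against polynomials on $J'$ gives $\sup_{J'}|\pi_{J'}-\pi_J|\le Ca'|J'|^{-1/2}$. Summing along a chain of intervals with doubling lengths gives $A(I)\le Ca'$, which is (A.7) for $k=1$. For $k=2$, a difference quotient with step $\epsilon|J|$ and (A.6) give $a'\le2\epsilon^{-1}\sup_{J\subset I}a(J)+C\epsilon^{1/2}A(I)$. Taking $\epsilon$ small proves (A.7).

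Let $v(I)$ be the supremum of $\sum A(J)$ over finite non-overlapping families in $I$. Suppose that $v([0,1])<\infty$. The function $v$ is superadditive. Since $\pi_J$ is continuous in the endpoints of $J$, $v(I)$ is the supremum of its values on intervals interior to $I$. Hence, for $I=[s,t]$, the point $\sup\{x:v([s,x])\le v(I)/2\}$ cuts $I$ into two parts, each with at most half its $v$-value.

Cut $I$ at this point and at its midpoint, and repeat on each piece. In generation $m$, the $v$-values have sum at most $v(I)$ and maximum at most $2^{-m}v(I)$. The mesh tends to zero, so the piecewise polynomial projections converge to $h$. By orthogonality of their increments,

$$\|h-\pi_I\|_I^2\le3\sum_{m\ge0}2^{-m}v(I)^2.$$

Superadditivity now gives $V(h)\le Cv([0,1])$, a contradiction.

So there are families with $\sum A(J)$ arbitrarily large. By (A.7) and continuity of $a$, the interior of each $J$ with $A(J)>0$ contains a closed interval $U$, with Lebesgue endpoints, such that $a(U)\ge cA(J)\ge cA(U)$. By (A.6), $A(U)>0$. ∎

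Let $U=\bigcup U_i$. On each $U_i$, let $\psi_\pm$ be the $L_2(g)$ projection of $\pm h$ onto the increasing functions if $k=1$, or the convex functions if $k=2$. On $U_i$, put

$$h_\pm=\pm h-\psi_\pm,\qquad\bar R_\pm(t)=-\int_{U_i}h_\pm(s)(s-t)_+^{k-1}g(s)\,ds.$$

Set $\psi_\pm$, $h_\pm$ and $\bar R_\pm$ to zero outside $U$.

**Lemma 5.** *The functions $\bar R_\pm$ are continuous and nonnegative. The function $\psi_\pm$ has bounded variation, and is a polynomial of degree less than $k$ on each component of $\{\bar R_\pm>0\}$. Each $U_i$ contains a closed interval $\Delta_i$ of length $c|U_i|$ on which, for some sign $s_i$,*

$$\bar R_{s_i}\ge\tfrac12|U_i|^{k-1/2}a(U_i).$$

*Proof:* Work on $U_i$. The projection property shows that $h_\pm$ is orthogonal to polynomials of degree less than $k$, and that $\bar R_\pm\ge0$. Since $\bar R_\pm\in C^{k-1}$, its $(k-1)$th derivative vanishes at its zeros. Thus the orthogonality also holds between any two zeros.

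For a compact interior interval $\Delta$, subtracting $\int_\Delta(\cdot-x)_+^{k-1}d\psi_\pm^{(k-1)}(x)$ from $\psi_\pm$ preserves the shape. Hence $\int_\Delta\bar R_\pm\,d\psi_\pm^{(k-1)}\le0$. On each component $J$ of $\{\bar R_\pm>0\}$, it follows that $\psi_\pm=\pm\pi_J$ and $\bar R_\pm=\pm H_J$.

For bounded variation, it suffices that $\psi_\pm$ have finite limits at the endpoints. Consider the left endpoint $b$; the right one is symmetric. If zeros of $\bar R_\pm$ do not accumulate at $b$, then $\psi_\pm$ is a polynomial near $b$. Otherwise let $t$ be a zero, and let $Q$ be the constant $\psi_\pm(t)$ if $k=1$, or a supporting line at $t$ if $k=2$. Adding or subtracting $(\psi_\pm-Q)1_{(b,t)}$ preserves the shape, so $\int_b^th_\pm\psi_\pm g=0$. Therefore $\|\psi_\pm\|_{(b,t)}^2\le\|h\|_{(b,t)}^2=O(t-b)$ along these zeros. As $\psi_\pm$ is monotone near $b$, its limit is finite.

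Finally,

$$\bar R_\pm(t)\mp H_{U_i}(t)=\int_{U_i}(\psi_\pm\mp\pi_{U_i})(s)(s-t)_+^{k-1}g(s)\,ds\ge0.$$

To see the inequality, note that the first factor is orthogonal to polynomials of degree less than $k$. Unless it is zero, it has sign pattern $-+$ for $k=1$ and $+-+$ for $k=2$. Subtracting from the second factor its interpolant at the $k$ sign changes makes the integrand nonnegative.

So one of $\bar R_\pm$ reaches $|U_i|^{k-1/2}a(U_i)$. Apply (A.6) on the component where this happens, and use $A(U_i)\le Ca(U_i)$, to obtain $\Delta_i$. ∎

*Proof of Theorem 2(b):* Fix a family from Lemma 4. The constants $c$, $C$ and $c_0$ below do not depend on the family.

*Step 1: two regression functions.* Choose a smooth $f_*$ with $f_*^{(k)}=0$ on $U$ and $f_*^{(k)}>0$ elsewhere, scaled to satisfy (A2) with constant $L/2$. Let $\mathcal Z_\pm$ be the zero set of $\bar R_\pm$ in $U$.

For $\Lambda\ge1$, take a finite $1/(2\Lambda)$-net in $\mathcal Z_\pm$, and put a smooth nonnegative bump of mass $\Lambda$ at each of its points. Let $G_\pm$ be the $k$-fold integral from zero of the sum of the bumps. Make the bumps so narrow that they have width below $1/(2\Lambda)$, they avoid each $\Delta_i$ with $s_i=\pm$, and $\int\bar R_\pm G_\pm^{(k)}\le1$.

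For large $n$, $f_\pm=f_*+G_\pm/\sqrt n$ lies in $\mathcal F$. Let $\tilde f_\pm$ and $r_\pm$ be the corresponding fits and residuals, computed from the same design and errors. The local scale of $f_\pm$ has three properties:

- $\ell(t)\to0$ for each $t$ outside the interior of $U$;
- $\ell\le\Lambda^{-2/3}+\delta$ on $\mathcal Z_\pm$;
- $\ell(t)\ge c'\operatorname{dist}(t,\partial U)$ on $U$, where $c'>0$ depends on $G_\pm$ but not on $n$.

*Step 2: the difference of the scores.* We have

$$\langle h,r_+\rangle-\langle h,r_-\rangle=\langle h1_{U^c},r_+-r_-\rangle+\sum_\pm\langle\psi_\pm,r_\pm\rangle+\sum_\pm\langle h_\pm,r_\pm\rangle.$$

The first term is $o_p(1)$. For a step function vanishing on $U$ in place of $h1_{U^c}$, this follows from Theorem 1 and the first property. It extends by $L_2$ approximation, since $\|r_+-r_-\|\le\|G_+-G_-\|$ is bounded in $n$.

For the second term, apply Lemma 3. For large $n$, only pairs of blocks meeting $\mathcal Z_\pm$ contribute. By (3.3) and the second property, the bound is $C(\Lambda^{-2/3}+\delta)^{1/2}\mathrm{TV}(\psi_\pm)$. Fix $\Lambda$ so that this is eventually at most one.

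For the third term, write $r_\pm=\sqrt n\varepsilon-u_\pm$, where $u_\pm=\sqrt n(\tilde f_\pm-f_\pm)$. The variance of $\sqrt n\langle h_\pm,\varepsilon\rangle$ is at most $\sigma^2Eh(T)^2$. We claim that

$$\langle h_\pm,u_\pm\rangle=\int h_\pm u_\pm g+o_p(1). \tag{A.8}$$

By Theorem 1 and the third property, $E_T|u_\pm(t)|$ is at most a multiple of $\operatorname{dist}(t,\partial U)^{-1/2}$ on $U$. This function is integrable against $|h_\pm|$, because the endpoints are Lebesgue points and $\psi_\pm$ is bounded. So a small neighborhood of $\partial U$ contributes arbitrarily little to either side of (A.8), uniformly in $n$.

The rest of $U$ meets boundedly many blocks, so $\sup|u_\pm|=O_p(1)$ there. The total variation there is also $O_p(1)$, since $u_\pm+G_\pm$ is monotone or convex on each $U_i$. Integration by parts and the Glivenko–Cantelli theorem for the functions $h_\pm1_{[0,t]}$ prove (A.8).

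Taylor's formula gives $-\int h_\pm u_\pm g=\int\bar R_\pm(\sqrt n\tilde f_\pm^{(k)}-G_\pm^{(k)})$. Collecting terms,

$$\langle h,r_+\rangle-\langle h,r_-\rangle=\sum_\pm\sqrt n\int\bar R_\pm\tilde f_\pm^{(k)}+\Xi_n+o_p(1), \tag{A.9}$$

where $E(|\Xi_n|1_{D_n})\le C$ for large $n$. Both integrands are nonnegative.

*Step 3: the fit bends where the truth does not.* Fix $i$, and write $d=|U_i|$ and $s=s_i$. Take a smooth $0\le\chi\le1$, supported in the middle half of $\Delta_i$ and equal to one on its middle quarter, with $|\chi^{(k)}|\le Cd^{-k}$. Put

$$N_i=d^{k-1/2}\sqrt n\int\chi\tilde f_s^{(k)}.$$

We show by Le Cam's two-point method that, on $D_n$ and for large $n$,

$$\Pr(N_i\ge1\mid T_1,\dots,T_n)\ge c_0>0. \tag{A.10}$$

Let $\Lambda_0\ge1$. In the middle quarter of $\Delta_i$, take a smooth nonnegative bump of mass $\Lambda_0d^{1/2-k}$ and height at most $C\Lambda_0d^{-k-1/2}$. Integrate it $k$ times from the left. Cut the result off smoothly to the right of $U_i$, on a compact interval that lies within $d$ of $U_i$ and strictly between $U_i$ and the next point of $U\cup\{1\}$. Call the resulting function $G$.

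For large $n$, $\|G\|\le C\Lambda_0$ on $D_n$. Also $f_s+G/\sqrt n\in\mathcal F$, because $f_*^{(k)}$ is bounded away from zero where the cutoff acts.

Let $S(\varepsilon)=(\operatorname{sign}\varepsilon-E\operatorname{sign}\varepsilon)/E|\varepsilon|$. It is bounded, with $ES=0$ and $E\varepsilon S=1$. Given the design, define a probability $\Pr_1$ by the density

$$\prod_l\{1+n^{-1/2}G(T_l)S(\varepsilon_l)\}.$$

This density has second moment at most $\exp(C\Lambda_0^2)$. Under $\Pr_1$, the data $f_s+\varepsilon$ have mean $f_s+G/\sqrt n$, and the centered errors are independent with bounded fourth moments. So Theorem 1 applies.

On the support of $\chi$, the local scale of this mean is at least $cd\Lambda_0^{-2/3}$. Integrating by parts $k$ times gives

$$E_1|N_i-\Lambda_0|\le d^{k-1/2}\int|\chi^{(k)}|\,E_1|\sqrt n(\tilde f_s-f_s)-G|\le C\Lambda_0^{1/3}.$$

For a large constant $\Lambda_0$, therefore, $\Pr_1(N_i\ge1)\ge1/2$. The Cauchy–Schwarz inequality gives (A.10), with $c_0=\exp(-C\Lambda_0^2)/4$.

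*Step 4: conclusion.* By Lemma 5, the sum in (A.9) is at least $\frac12\sum_ia(U_i)1\{N_i\ge1\}$. This variable is at most $\frac12\sum_ia(U_i)$, and by (A.10) its conditional mean is at least $c_0$ times that bound. So it is at least $\frac14c_0\sum_ia(U_i)$ with conditional probability at least $c_0/2$.

By Lemma 4, $\sum_ia(U_i)$ can be made arbitrarily large. For every $B$, a suitable family thus gives

$$\liminf_n\Pr\big(\langle h,r_+\rangle-\langle h,r_-\rangle>2B\big)\ge c_0/4.$$

Hence $\liminf_n\sup_{f\in\mathcal F}\Pr(|\langle h,r\rangle|>B)\ge c_0/8$ for every $B$. The other terms in (3.2) are uniformly $O_p(1)$, so Corollary 1 completes the proof. ∎
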